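# 1 The Price of Ignoring the Target Distribution

Claude

*Autonomous unpublished manuscript*

A domain adaptation learner is *conservative* if it chooses its predictor from the labeled training sample alone. We ask how much it loses against the best learner designed for the actual training and target marginals. In the limit, it loses a factor of 2 in error: for every separable hypothesis class, even of infinite VC-dimension, one conservative learner achieves this factor on all pairs of marginals, and the factor is optimal. In particular, looking at the target never enlarges the set of noiseless problems that can be learned. It can, however, save labels. For classes of VC-dimension $d$, matching an adaptive learner that uses $m$ labels, at constant confidence, takes $\Theta(dm\log m)$ labels in the worst case. For noiseless half-spaces it takes $\Theta(dm)$.

---

## 1.1 Introduction

Ben-David [1] divides domain adaptation learners into *conservative* ones, which use unlabeled target data only to evaluate a predictor, and *adaptive* ones, which use it to choose the predictor. He bounds the target error of the former, and argues from examples that the latter cannot be reliable without further assumptions. Later lower bounds [2, 3] support this view for the *worst* pair of distributions in certain families. They do not say how much adaptation may gain on the other pairs.

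We ask whether one learner that never looks at the target can keep up, on *every* pair of marginals, with a learner built for that pair. We work with the relative guarantees of [1]. The only thing known about the labels is that some hypothesis has joint error at most $\lambda$ on the two tasks.

Our first result is that it can, given enough labels, up to a factor of 2 in error. No capacity assumption is needed, and the training task itself need not be learnable. The learner looks for a hypothesis that reproduces the observed label *frequencies*, since minimizing the training error can fail in this generality.

We then determine how many more labels are needed. Suppose an adaptive learner succeeds with probability $1-\delta$ from $q\ln(1/\delta)$ labels. Then empirical risk minimization (ERM) succeeds, with twice the error, from

$$O\big(q\,(d\ln q+\ln(1/\delta))\big)$$

labels. We show that no conservative learner, proper or improper, can avoid the term $qd\ln q$. Thus two unlabeled target points can erase the entire capacity term of the classical sample bound, and no amount of unlabeled data can do more.

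---

## 1.2 Formal Framework and Notation

Let $(\mathcal X,\mathcal B)$ be a domain whose $\sigma$-algebra is generated by a refining sequence of finite partitions $\Pi_1,\Pi_2,\dots$. Every Euclidean space qualifies. A *task* is a distribution over $\mathcal X\times\{0,1\}$. We write it as $(P,\eta)$, where $P$ is the marginal and $\eta(x)$ is the probability of label 1 at $x$. The error of $f:\mathcal X\to[0,1]$ on this task is

$$\int \big(f(1-\eta)+(1-f)\eta\big)\,dP .$$

This is 1-Lipschitz in $f\in L_1(P)$, and equals $\|f-\eta\|_{L_1(P)}$ when $f$ or $\eta$ is binary. We write $P$ and $Q$ for the training and target marginals, and $Er_{tr}$ and $Er_{te}$ for the two errors.

We identify binary functions with sets. The hypothesis class $H$ is assumed *separable*: it contains a sequence $g_1,g_2,\dots$ such that every $h\in H$ is a pointwise limit of members of that sequence. This standard measurability condition holds for all countable classes and for half-spaces. We write $TV$ for half the $L_1$ distance, and $c,C$ for positive absolute constants.

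**Definition 1.1** A pair of tasks is $(P,Q,\lambda)$-*admissible* if its marginals are $P$ and $Q$ and some $h^*\in H$, called a *witness*, satisfies $Er_{tr}(h^*)+Er_{te}(h^*)\le\lambda$.

A *learner* maps an i.i.d. labeled training sample to a binary predictor, not necessarily in $H$. It may be randomized, and its prediction is jointly measurable in the sample, the randomness and the test point.

A *conservative* learner may depend on $H$ and $\lambda$ only. An *adaptive* learner may also depend on $P$ and $Q$. This covers learners that use any number of unlabeled points, since they can generate those points themselves.

**Definition 1.2** Fix $(P,Q,\lambda)$. The *risk* of a learner $A$ is the supremum, over admissible pairs, of its expected target error. Let $R_m(P,Q,\lambda)$ be the infimum of the risks of learners using $m$ labels, and let $R_\infty=\inf_m R_m$. A learner is $(\epsilon,\delta)$-*successful* if, on every admissible pair, its target error is at most $\epsilon$ with probability at least $1-\delta$.

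---

## 1.3 One Conservative Learner for All Pairs of Marginals

### 1.3.1 What a Finite Sample Can See

For a bounded function $f$, put

$$\|f\|_j=\sum_{B\in\Pi_j}\Big|\int_B f\,dP\Big|\ \le\ \|f\|_{L_1(P)} .$$

Thus $\|\eta-\eta'\|_j$ is the $TV$ distance between the tasks $(P,\eta)$ and $(P,\eta')$ when each point is replaced by its cell. In the terms of [1], it is half of a $d_{\mathcal A}$ distance between labeled distributions.

For a learner $A$, let $A_\eta(z)$ be the probability that $A$ predicts 1 at $z$ when trained on $(P,\eta)$. By linearity, its expected target error is $Er_{te}(A_\eta)$.

**Lemma 1.3** *Fix $P$, $Q$, a learner $A$ using $m$ labels, and $\zeta>0$. There is a $j$ such that, for all $\eta,\eta'$,*

$$\|A_\eta-A_{\eta'}\|_{L_1(Q)}\le\zeta+m\|\eta-\eta'\|_j .$$

**Proof:** For $y\in\{0,1\}^m$, let $a_y(x_1,\dots,x_m,z)$ be the probability that $A$ predicts 1 at $z$ given the sample $((x_i,y_i))_i$. Let $a_y^j$ be its conditional expectation under $P^m\times Q$, given $z$ and the $\Pi_j$-cells of the $x_i$. By martingale convergence, we can choose $j$ with $\sum_y\|a_y-a_y^j\|_{L_1}\le\zeta/2$.

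For every $\eta$, the labeled sample has density at most 1 with respect to $P^m$ times counting measure. Hence replacing each $a_y$ by $a_y^j$ moves $A_\eta$ by at most $\zeta/2$ in $L_1(Q)$. After the replacement, the prediction at $z$ depends on the sample only through $m$ independent (cell, label) pairs. Their joint laws under $\eta$ and $\eta'$ are within $m\|\eta-\eta'\|_j$ in $TV$. ■

### 1.3.2 A Relative Error Bound

Lemma 1.3 turns the existence of a good adaptive learner into an error bound for every hypothesis.

**Lemma 1.4** *Let $A,\zeta,j$ be as above. For every admissible pair with training task $(P,\eta)$, and every $h\in H$,*

$$Er_{te}(h)\le 2\,\mathrm{Risk}(A)+\zeta+m\big(\|\eta-h\|_j-\lambda\big)_+ .$$

**Proof:** Let $\ell=\|\eta-h\|_j$. Define $\eta_1$ on each cell $B\in\Pi_j$ as follows. If $\int_B\eta\,dP\ge\int_B h\,dP$, put $\eta_1=h+t_B(1-h)$. Otherwise put $\eta_1=(1-t_B)h$. In both cases choose $t_B\in[0,1]$ so that $\eta_1$ and $\eta$ have the same integral over $B$. Then $\|\eta_1-\eta\|_j=0$ and $\|\eta_1-h\|_{L_1(P)}=\ell$.

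Let $\eta'=h+t(\eta_1-h)$, where $t=1$ if $\ell\le\lambda$ and $t=\lambda/\ell$ otherwise. Then

$$\|\eta'-h\|_{L_1(P)}\le\lambda,\qquad \|\eta-\eta'\|_j\le(\ell-\lambda)_+ .$$

The training task $(P,\eta')$ and the target task $(Q,h)$ form an admissible pair with witness $h$. So $\|A_{\eta'}-h\|_{L_1(Q)}\le \mathrm{Risk}(A)$. On the original pair, $Er_{te}(A_\eta)\le\mathrm{Risk}(A)$. Finally,

$$Er_{te}(h)\le Er_{te}(A_\eta)+\|A_\eta-A_{\eta'}\|_{L_1(Q)}+\|A_{\eta'}-h\|_{L_1(Q)},$$

and Lemma 1.3 bounds the middle term. ■

The level $j$ depends on the unknown marginals, so our learner controls all levels at once. Given $n$ labeled examples, let

$$\hat\ell_j(h)=\sum_{B\in\Pi_j}\Big|\frac1n\sum_{i:\,x_i\in B}\big(y_i-h(x_i)\big)\Big|,\qquad \hat\Phi(h)=\sum_{j\ge1}2^{-j}\big(\hat\ell_j(h)-\lambda\big)_+ .$$

The conservative learner $L_n$ outputs the first minimizer of $\hat\Phi$ among $g_1,\dots,g_n$.

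**Theorem 1.5** *For every separable class $H$, every $\lambda\ge0$, and all marginals $P,Q$,*

$$\limsup_{n\to\infty}\mathrm{Risk}(L_n)\le 2R_\infty(P,Q,\lambda).$$

**Proof:** Fix an admissible pair with training task $(P,\eta)$ and witness $h^*$. Put

$$\Phi(h)=\sum_j2^{-j}\big(\|\eta-h\|_j-\lambda\big)_+,\qquad \rho(h,h')=\sum_j2^{-j}\|h-h'\|_j .$$

Then $\Phi(h^*)=0$, and $\Phi$ is 1-Lipschitz with respect to $\rho$.

Every class is totally bounded under $\rho$. Indeed, the first $J$ terms of $\rho$ depend on finitely many bounded numbers, and the remaining terms sum to at most $2^{-J}$. By bounded convergence, the $g_i$ are $\rho$-dense in $H$. Therefore

$$\alpha_n=\sup_{h\in H}\ \min_{i\le n}\rho(h,g_i)\longrightarrow0,$$

and $\min_{i\le n}\Phi(g_i)\le\alpha_n$.

Hoeffding's maximal inequality, applied in each cell, gives

$$\mathbf E\max_{i\le n}|\hat\Phi(g_i)-\Phi(g_i)|\le\beta_n=\sum_j2^{-j}\min\Big\{1,\ |\Pi_j|\sqrt{\tfrac{2\ln(2n)}{n}}\Big\}\longrightarrow0 .$$

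So the output $\hat h$ of $L_n$ satisfies

$$\mathbf E\,\Phi(\hat h)\le\alpha_n+2\beta_n. \tag{1}$$

Now take any learner $A$ using $m$ labels, any $\zeta>0$, and the corresponding $j$. By Lemma 1.4,

$$\mathbf E\,Er_{te}(\hat h)\le2\,\mathrm{Risk}(A)+\zeta+m2^j(\alpha_n+2\beta_n).$$

The right-hand side is the same for all admissible pairs. Let $n\to\infty$, and then take the infimum over $\zeta$ and $A$. ■

**Corollary 1.6** *For $\lambda=0$ and any $P,Q$, the following are equivalent.*

1. *$R_\infty(P,Q,0)=0$.*
2. *$\mathrm{Risk}(L_n)\to0$.*
3. *Whenever $h_k,h_k'\in H$ satisfy $P(h_k\cap B)-P(h_k'\cap B)\to0$ for every cell $B$ of every $\Pi_j$, they satisfy $Q(h_k\Delta h_k')\to0$.*

**Proof:** The premise of (3) says that $\rho(h_k,h'_k)\to0$. Lemma 1.4, applied to $h_k$ and the tasks labeled by $h_k'$, shows that (1) implies (3). When $\lambda=0$ we have $\Phi(\hat h)=\rho(\hat h,h^*)$, so the displayed bound on $\mathbf E\,\Phi(\hat h)$ shows that (3) implies (2). Clearly (2) implies (1). ■

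The examples in [1] label points by a remote decimal digit. Such a labeling and its complement have nearly the same label frequencies, yet they disagree everywhere. Corollary 1.6 says that matching frequencies together with disagreement on the target is the only obstruction.

**Example 1:** Let $\mathcal X=[0,1]\cup\{z\}$, let $P$ be uniform on $[0,1]$, and let $Q$ be the point mass at $z$. Let $H$ consist of the finite unions of dyadic intervals of total length $1/4$, together with those of total length $1/2$ with $z$ added. Condition (3) holds, so $L_n$ learns the target. Yet almost every sample is fitted perfectly by hypotheses of both kinds, so an ERM rule can be wrong at $z$ for every sample size.

**Example 2:** The factor 2 is optimal. Let $\mathcal X=\{0,1,2,\dots\}$, let $H=\{\{i\}:i\ge1\}$, let $P$ be the point mass at 0, and let $\lambda=0$. The sample carries no information. Let $f_n(i)$ be the probability that a given conservative learner predicts 1 at $i$, and suppose that it achieves a factor $\gamma<2$ for all $Q$.

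For the point mass at $i\ge1$ we have $R_\infty=1/2$, which forces $\liminf_n f_n(i)\ge1-\gamma/2$. For the uniform target on $\{1,\dots,k\}$ we have $R_\infty\le1/k$. Hence $1-\gamma/2-1/k\le\gamma/k$, which fails for large $k$.

---

## 1.4 Sample Size Bounds for Conservative Prediction

Theorem 1.5 gives no rate. For classes of finite VC-dimension, Le Cam's two-point method supplies one. Throughout this section, $q\ge2$ and $\delta\le1/16$.

**Lemma 1.7** *Suppose some learner is $(\epsilon,\delta)$-successful on $(P,Q,\lambda)$ with $m\le q\ln(1/\delta)$ labels. Then, for every admissible pair with witness $h^*$ and every $h\in H$,*

$$\sqrt{Er_{tr}(h)}<\sqrt{Er_{tr}(h^*)}+\frac1{\sqrt{8q}}\quad\Longrightarrow\quad Er_{te}(h)\le2\epsilon .$$

**Proof:** Put $a=Er_{tr}(h^*)$, $p=P(h\Delta h^*)$ and $b=\min\{a,p/2\}$. Note that $p\le a+Er_{tr}(h)$. Consider two new pairs of tasks with marginals $P,Q$.

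- In the first, the training labels are those of $h^*$, flipped with probability $b/p$ on $h\Delta h^*$. The target task is the original one.
- In the second, the training labels are those of $h$, flipped in the same way. The target task is $(Q,h)$.

If $p=0$, nothing is flipped. Both pairs are admissible, because $b\le a\le\lambda$.

The Hellinger affinity of the two training tasks is

$$1-p+2\sqrt{b(p-b)}=1-\big(\sqrt{p-b}-\sqrt b\,\big)^2 .$$

If $b=p/2$, this equals 1. Otherwise $b=a<p-b\le Er_{tr}(h)$, and it exceeds $1-1/(8q)\ge e^{-1/(4q)}$. So the affinity of the two $m$-samples exceeds $\delta^{1/4}\ge2\sqrt\delta$.

If $Er_{te}(h)>2\epsilon$, no predictor has error at most $\epsilon$ on both target tasks. The learner then yields a test between the two samples with both error probabilities at most $\delta$. By Cauchy–Schwarz on the two outcomes of the test, the affinity is at most $2\sqrt\delta$, a contradiction. ■

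**Theorem 1.8** *Let $H$ have VC-dimension $d\ge1$. Suppose some adaptive learner is $(\epsilon,\delta)$-successful on $(P,Q,\lambda)$ with at most $q\ln(1/\delta)$ labels. Then every ERM rule is $(2\epsilon,\delta)$-successful on $(P,Q,\lambda)$ with any*

$$n\ge Cq\,\big(d\ln q+\ln(1/\delta)\big)$$

*labels. If $H$ is the class of half-spaces in $\mathbb R^d$ and $\lambda=0$, the maximum-margin rule needs only $Cq\,(d+\ln(1/\delta))$.*

**Proof:** The relative deviation inequalities [4, Theorem 5.1], with Sauer's lemma, give the following for $n\ge d$. With probability at least $1-\delta$, for all $h\in H$, the square roots of the empirical and true training errors differ by at most

$$\alpha=2\sqrt{\frac{d\ln(2en/d)+\ln(8/\delta)}{n}} .$$

On this event, an empirical minimizer $\hat h$ has $\sqrt{Er_{tr}(\hat h)}\le\sqrt{Er_{tr}(h^*)}+2\alpha$. For $n$ as stated, $2\alpha<1/\sqrt{8q}$, and Lemma 1.7 applies.

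For noiseless half-spaces, the maximum-margin rule reaches error $\tau$ with probability $1-\delta$ from $O((d+\ln(1/\delta))/\tau)$ examples [5]. Take $\tau=1/(9q)$ and apply Lemma 1.7 again. ■

In particular, once $\delta\le q^{-d}$, adaptation saves only a constant factor in labels, up to the doubling of the error.

---

## 1.5 Adaptive Predictors That Save Labels

We now show that the capacity terms in Theorem 1.8 are necessary for all conservative learners.

### 1.5.1 Erasing the Capacity Term

**Theorem 1.9** *For all integers $d\ge5$ and $q\ge16$, there are a finite class of VC-dimension at most $20d+2$ and a family of pairs $(P_w,Q_w)$ with the following properties, for $\lambda=0$.*

1. *For every $\delta$, one learner is $(2q^{-d},\delta)$-successful on all the pairs. It uses $\lceil2q\ln(1/\delta)\rceil$ labels and two distinct unlabeled target points.*
2. *Every conservative learner with at most $\frac13dq\ln q$ labels has risk at least $0.45$ on some pair. In particular, it is not $(\frac14,\frac14)$-successful there.*

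**Proof:** Let $L=20d$, and let $N$ be the largest power of two not exceeding $q^d$. Then $N\ge2^{20}$. The domain is the disjoint union of the grid $[L]\times[q]$ and the plane $\mathbb F_N^2$.

The index $w$ ranges over the $N^2$ non-vertical lines of the plane. Split the slopes into two equal halves, and let $\sigma(w)\in\{0,1\}$ record the half containing the slope of $w$. Each line gets a codeword $c_w:[L]\to[q]$, chosen below.

The hypothesis $h_w$ equals 1 on the graph of $c_w$, equals $\sigma(w)$ on the line $w$, and vanishes elsewhere. A shattered set has at most $L$ grid points and at most two points of the plane. Let $P_w$ be uniform on the grid *minus* the graph of $c_w$, and let $Q_w$ be uniform on $w$.

*Choosing the codewords.* Let $n=\lfloor\frac13dq\ln q\rfloor$. For a point $z$ of the plane and $b\in\{0,1\}$, let $M_{z,b}$ be the average of $P_w^n$ over the $N/2$ lines through $z$ with $\sigma(w)=b$. We need two properties:

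- (a) any two codewords differ in at least $L/2$ positions;
- (b) the average over $z$ of $TV(M_{z,0},M_{z,1})$ is at most $1/10$.

Draw the codewords independently and uniformly. Property (a) fails with probability at most $\frac12N^42^Lq^{-L/2}\le\frac12q^{-d}$.

For (b), let $\Omega=([L]\times[q])^n$. For $S\in\Omega$, the variables $P_w^n(S)$ are i.i.d. and take only the values $0$ and $p=(L(q-1))^{-n}$. Call their mean $\mu(S)$, so that $\sum_S\mu(S)=1$. Then

$$\mathbf E\big(M_{z,0}(S)-M_{z,1}(S)\big)^2\le\frac{4p\,\mu(S)}N .$$

By Cauchy–Schwarz,

$$\mathbf E\,TV(M_{z,0},M_{z,1})\le\sum_S\sqrt{\frac{p\,\mu(S)}N}\le\sqrt{\frac{p|\Omega|}{N}}\le\sqrt{\frac{e^{n/(q-1)}}{N}} .$$

Since $\ln N\ge0.95\,d\ln q$, we have $n/(q-1)\le\frac12\ln N$. So the last expression is at most $N^{-1/4}\le1/32$. By Markov's inequality, (b) fails with probability at most $10/32$. Fix codewords satisfying both properties.

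*The adaptive learner.* The two target points determine $w$. The learner outputs $h_w$ if all its labels are 0, and the zero function otherwise.

If the witness is $h_w$, all labels are 0 and the learner makes no error. If the witness is $h_v$ with $v\ne w$, then $P_w(h_v)\ge1/(2q)$ by (a). So a label 1 appears with probability at least $1-\delta$. Two lines share at most one point, so the zero function has target error at most $1/N\le2q^{-d}$.

*Conservative learners.* It suffices to consider exactly $n$ labels. Draw $w$ uniformly, and label both $P_w$ and $Q_w$ by $h_w$. All training labels are 0. The test point $z$ is uniform on the plane, and its label $\sigma(w)$ is a fair bit independent of $z$. Given $z$ and $\sigma(w)=b$, the training points have law $M_{z,b}$. By (b), the probability of a mistake is at least $\frac12(1-\frac1{10})=0.45$. ■

### 1.5.2 Half-Spaces

A factor of $d$ is also lost for half-spaces, even when the training marginal is fixed and known. Here the adaptive learner projects onto the two principal directions of the target. We count the two constant functions as half-spaces.

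**Theorem 1.10** *Let $H$ be the class of half-spaces in $\mathbb R^d$ and let $\lambda=0$. Let $0<\epsilon\le1/16$, $d\ge C/\epsilon^2$ and $q\ge q_0(d,\epsilon)$. There are one marginal $P$ and a family of targets $Q_w$ with the following properties.*

1. *For every $w$ and every $\delta\le1/16$, an adaptive learner is $(\epsilon,\delta)$-successful on $(P,Q_w)$ with $C\epsilon^{-2}q\ln(1/\delta)$ labels.*
2. *For every learner that knows $P$ but not $w$, and uses at most $c\epsilon^2qd$ labels, there are a $w$ and an admissible pair on which its target error exceeds $1/8$ with probability at least $1/2$.*

**Proof:** For nonzero $\theta=(v,s)\in\mathbb R^d\times\mathbb R$, let $h_\theta=\{x:\langle v,x\rangle+s\ge0\}$. For a positive definite matrix $\Sigma$, let $G_\Sigma$ be the law of $x/\xi$ when $(x,\xi)\sim N(0,\Sigma)$. The disagreement of two half-spaces under $G_\Sigma$ is $1/\pi$ times the angle between their parameters in the inner product $\Sigma$. Hence

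$$G_\Sigma(h_\theta\Delta h_{\theta'})\le\frac{\|\theta-\theta'\|_\Sigma}{\|\theta\|_\Sigma}. \tag{2}$$

Let $P_0$ be uniform on the unit ball, and put $P=(1-\frac1q)P_0+\frac1qG_I$. For a unit vector $w\in\mathbb R^d$, let $U_w$ be the orthogonal projection onto the span of $(w,0)$ and $(0,1)$. Put

$$M=3/\epsilon,\qquad \Sigma_w=I+(M^2-1)U_w,\qquad Q_w=G_{\Sigma_w}.$$

A learner that knows $P$ can assign each training point to a mixture component at random, according to the posterior. We may therefore assume that the components are visible.

*The adaptive learner.* Let $\theta=(v,s)$ be the witness, with $|\theta|=1$. By Chernoff's bound, with probability at least $1-\delta/2$ the sample has at least $q\ln(1/\delta)$ points from $P_0$ and at least $C'M^2\ln(1/\delta)$ points from $G_I$. Here $C'$ is as large as we wish, by the choice of $C$.

The learner first finds a unit vector $\hat\theta=(\hat v,\hat s)$ consistent with the examples from $P_0$. A unit parameter with $|s|<1/\sqrt2$ has a boundary that cuts the open ball, and so it is determined by its labels there. By compactness, there is $r=r(d,\epsilon)>0$ such that $P_0(h_\theta\Delta h_{\hat\theta})\ge r$ whenever

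$$|\theta-\hat\theta|\ge\epsilon/M\quad\text{and}\quad\min\{|s|,|\hat s|\}\le0.6 .$$

For large enough $q_0$, the VC bound makes this disagreement smaller than $r$ with probability at least $1-\delta/4$, for every $\delta\le1/16$. There are then two cases.

If $|\hat s|\le0.6$, the learner outputs $h_{\hat\theta}$. Here $|\theta-\hat\theta|<\epsilon/M$, and (2) bounds the target error by $\epsilon$.

If $|\hat s|>0.6$, then $|s|\ge1/2$, and so $\|\theta\|_{\Sigma_w}\ge M/2$. The learner now uses the examples from $G_I$. It rescales each vector $(x,1)$ to a random length and sign, so as to obtain a standard Gaussian $z\in\mathbb R^{d+1}$. It flips the label when the sign is negative, obtaining $y=\mathbf 1[\langle\theta,z\rangle\ge0]$ almost surely.

The vector $\sqrt{2\pi}\,y\,U_wz$ has mean $U_w\theta$, lies in a two-dimensional space, and is sub-Gaussian with an absolute constant. So its sample average $\tilde\theta$ is within $1/M$ of $U_w\theta$ with probability at least $1-\delta/4$. Then $\|\tilde\theta-\theta\|_{\Sigma_w}\le\sqrt2$. By (2), the output $h_{\tilde\theta}$ has target error at most $2\sqrt2/M\le\epsilon$.

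*Learners that do not know $w$.* Write $h_w=h_{(w,1)}$. Fix any predictor $f$, and let $F(w)=Q_w(f\Delta h_w)$. We have $Q_w=Q_{-w}$, and the vectors $(w,1)$ and $(-w,1)$ are $\Sigma_w$-orthogonal. Hence

$$F(w)+F(-w)\ge Q_w(h_w\Delta h_{-w})=\tfrac12 .$$

So $F\ge1/4$ on at least half of the sphere.

The Kullback–Leibler divergence between $N(0,\Sigma_w)$ and $N(0,\Sigma_{w'})$ is

$$\frac{(M^2-1)^2}{2M^2}\big(1-\langle w,w'\rangle^2\big)\le\frac{M^2}{2}|w-w'|^2 .$$

By Pinsker's inequality, $TV(Q_w,Q_{w'})\le M|w-w'|/2$. By (2), $Q_w(h_w\Delta h_{w'})\le|w-w'|$. Thus $F$ is $M$-Lipschitz.

Lévy's inequality [6] states that an $M$-Lipschitz function that is at least $a$ on half of the sphere is at most $a-t$ on a set of measure at most $2e^{-cdt^2/M^2}$. Therefore, for uniform $w$ and an absolute $c_1>0$,

$$\Pr_w[F(w)\le1/8]\le2e^{-c_1\epsilon^2d}. \tag{3}$$

Now draw $w$ uniformly, and label both $P$ and $Q_w$ by $h_w$. Condition on the learner's randomness and on its $n$ training points with their components. All of these are independent of $w$. With probability at least $3/4$, at most $4n/q$ points come from $G_I$. Every point from $P_0$ has label 1, whatever $w$ is. So the learner has at most $2^{4n/q}$ possible outputs, and (3) gives

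$$\Pr[Er_{te}\le1/8]\le\tfrac14+2^{4n/q+1}e^{-c_1\epsilon^2d}.$$

This is at most $1/2$ when $n\le c\epsilon^2qd$ and $d\ge C/\epsilon^2$. ■

### 1.5.3 The Role of Prior Assumptions

The two adaptive learners above are tailored to their families of marginals. The savings do not depend on this tailoring: a single learner approaches $R_m$ on all pairs, using finitely many unlabeled points.

**Proposition 1.11** *Let $H$ have VC-dimension $d$ and let $\lambda=0$. For all $m,K$, there is one learner that uses $m$ labels, $(K-1)m$ further unlabeled training points and $K-1$ unlabeled target points, and whose risk on every $(P,Q)$ is at most*

$$R_m(P,Q,0)+\sqrt{\frac{8d\ln(K(m+1)+1)}{K}} .$$

**Proof:** Form $K$ blocks $(Z_k,u_k)\in\mathcal X^m\times\mathcal X$. One block, placed in a uniformly random position, consists of the $m$ labeled points and the test point. The others consist of the unlabeled data. Without looking at the labels or at that position, choose functions $p_k:\{0,1\}^m\to[0,1]$ minimizing

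$$\max_{h\in H}\ \frac1K\sum_{k=1}^K\big|p_k(h(Z_k))-h(u_k)\big| .$$

Call the minimum $V$. Predict 1 with probability $p_k(y)$, where $k$ is the true position and $y$ is the vector of observed labels. The blocks are i.i.d. and independent of that position, so the expected error is at most $\mathbf EV$.

Any learner $A$ using $m$ labels gives a feasible choice: let $p_k(y)$ be its probability of predicting 1 at $u_k$ from $(Z_k,y)$. For each $h$, the summands are then i.i.d. in $[0,1]$ with mean at most $\mathrm{Risk}(A)$. By Sauer's lemma, they form at most $(K(m+1)+1)^d$ distinct vectors as $h$ varies. Symmetrization and the maximal inequality for Rademacher averages bound $\mathbf EV-\mathrm{Risk}(A)$ by the stated square root. ■

It is argued in [1] that the covariate shift assumption does not make adaptation reliable. For $\lambda=0$ that assumption holds automatically. For $\lambda>0$, promising it makes the advantage of adaptation unbounded.

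**Example 3:** Let $\mathcal X=\{x_0,x_1,x_2,z\}$ and $H=\{h_0,h_1\}$, where $h_i(x_2)=0$ and $h_i=i$ elsewhere. Let $P$ give mass $\lambda\in(0,1/8]$ to each of $x_0$ and $x_1$, and the rest to $x_2$. For $k\in\{0,1\}$, let $Q_k$ be uniform on $\{x_k,z\}$. Allow only admissible pairs whose two tasks share the same $\eta$.

If the target marginal is $Q_k$ and the witness is $h_i$, then $|\eta(x_k)-i|\le2\lambda$. So the majority label at $x_k$ identifies $i$, and an adaptive learner has limiting risk at most $\lambda$.

Now take $\eta(x_0)=\eta(x_2)=0$ and $\eta(x_1)=1$, with target marginal $Q_k$ and $\eta(z)=k$. Both values of $k$ give allowed pairs with the same training task. Every conservative learner has expected error at least $1/4$ on one of them.

### 1.5.4 Some Related Results

**Worst-case limits on adaptation.** Ben-David, Lu, Luu and Pál [2] prove impossibility results that apply to adaptive learners. Hanneke and Kpotufe [3] determine minimax rates over all pairs with a given transfer exponent, and later analyze ERM through moduli of transfer [7]. Lemma 1.7 is in this spirit, and uses the two-point method as in Donoho and Liu [8]. Our comparison differs in holding for each pair of marginals, and in having matching lower bounds against every conservative learner.

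**Fixed distributions.** For $P=Q$, condition (3) of Corollary 1.6 reduces to the total boundedness criterion of Benedek and Itai [9]. Le Cam and Schwartz [10] characterized uniformly consistent estimation by uniform continuity, and the equivalence of (1) and (3) is a statement of that type. Lemma 1.3 also has a counterpart in property testing, due to Blais and Yoshida [11]. The new point in Theorem 1.5 is that one learner, knowing neither marginal, serves all pairs.

**Target-independent prediction.** The rule $L_n$ is a minimum-distance estimator in the tradition of Yatracos [12]. Kim et al. [13] use frequency matching to compete with reweighting methods for a given class of density ratios. Ge et al. [14] show that maximum likelihood on the training data is minimax optimal in regular, well-specified parametric models. Theorem 1.5 requires neither density ratios nor a parametric model.

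**The value of unlabeled data.** Ben-David and Urner [15] exploit unlabeled target data under covariate shift and a bounded weight ratio. Lei, Hu and Lee [16] show that target-aware linear regression can outperform ridge regression, a phenomenon related to Theorem 1.10. For $P=Q$, Golovnev, Pál and Szörényi [17] show that knowing the marginal can save a factor of the order of the VC-dimension. Theorem 1.9 gives the larger factor $d\log m$, which is unbounded for fixed $d$. Its training marginals adapt the missing-point construction used against proper learners in [5].
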